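\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Aa}{{\mathcal A}}
\newcommand{\Ii}{{\mathcal I}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Ss}{{\mathcal S}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\He}{He}

\begin{document}

\title[The sharp Cram\'er-Rao inequality]{The sharp Cram\'er-Rao inequality on singular statistical models}
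\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We attach to each point of a statistical model an increasing family of tangent spaces $\hat T^\alpha$, $1/2<\alpha\le\infty$, all of which contain the essential tangent space of Jost, L\^e and Schwachh\"ofer. We show that their Cram\'er-Rao inequality holds, with no further hypothesis, for the largest of these spaces. For estimators from $n$ independent observations with bias $O(n^{-\alpha})$ we prove an asymptotic inequality based on $\hat T^\alpha$. On analytic models of finite type this bound is the best possible for every finite $\alpha$, and it is a step function of $\alpha$ that jumps only at rational numbers. For instance, in the skew-normal family at the standard normal law, the optimal asymptotic variance for the fourth cumulant is $0$ if $\alpha\le 2/3$ and $24$ if $\alpha>2/3$, whereas the tangent cone yields the bound $0$.
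\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Many statistical models, among them mixtures and models with hidden variables, have points where the Fisher information degenerates or the parameter is not identifiable \cite{Watanabe2009}. The classical Cram\'er-Rao inequality does not apply there, and one would like to know what replaces it.

Jost, L\^e and Schwachh\"ofer gave an answer for all $2$-integrable models \cite[Theorem 4.4]{JLS2017}. They divide the tangent space of the parameter manifold by the kernel of the Fisher metric, and bound the variance of a regular estimator from below by the squared norm of the differential of its mean on this \emph{essential tangent space}. The inequalities of Janssen \cite{Janssen2003}, L\^e \cite{Le2020, Le2022}, and Do and Lozano \cite{DL2026} have the same form, with the linear span of a tangent cone as the tangent space. All these bounds use only the directions in which one can leave a given distribution while staying in the model.

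In this paper we show that at a singularity other directions contribute to the variance at the same order $1/n$, and we determine them. A cusp is the simplest case. Its tangent cone is a half-line. However, a sample of size $n$ explores a neighborhood of size $n^{-1/2}$, in which the two branches move apart by $n^{-3/4}$. An estimator of the transversal coordinate whose bias is much smaller than $n^{-3/4}$ must respond to this separation, and it turns out to need as much variance as if the model filled the plane. If a bias of order $n^{-3/4}$ is allowed, this cost disappears.

Thus the right tangent space depends on the exponent $\alpha$ in the bias bound $O(n^{-\alpha})$. We define such spaces $\hat T^\alpha$ for arbitrary models. With $\hat T^\infty$ we obtain an inequality for fixed sample size that contains the theorem of \cite{JLS2017} and is strictly stronger (Theorem \ref{thm:CR}). With $\hat T^\alpha$ we obtain an asymptotic inequality for estimators with bias $O(n^{-\alpha})$ (Theorem \ref{thm:CRalpha}). We then prove that the latter cannot be improved, for any finite $\alpha$, on compact analytic models of finite type (Theorem \ref{thm:sharp}). This class includes the analytic models on finite sample spaces, the analytic submodels of regular exponential families, and the analytic models in which the given distribution has finitely many parameter values. Without the finite type condition the inequality remains true, but it need not be sharp (Example \ref{ex:infinite}).

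The plan of the paper is the following. In Section \ref{sec:tangent} we construct the spaces $\hat T^\alpha$ and describe them on analytic models. In Section \ref{sec:vis} we define the corresponding gradients, justify differentiation under the integral sign to all orders, and compute two examples. Section \ref{sec:CR} contains the inequalities, the proof of their sharpness, and a comparison with earlier work.

\medskip

{\bf Notations.} As in \cite{JLS2017, AJLS2017}, $\Pp(\Om)\subset\Ss(\Om)$ denote the probability measures and the finite signed measures on a measurable space $\Om$, with the norm $\|\cdot\|_{TV}$, and $\Ss^{1/2}(\Om)$ is the Hilbert space of half-densities. Our computations in the latter can be carried out in $L^2$ of a dominating measure.

By a \emph{statistical model} $(M,\Om,\pb)$ we mean a topological space $M$ with a continuous map $\pb:M\to\Pp(\Om)$. Throughout we fix $\mu\in\pb(M)$ and put
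\[
Z:=\pb^{-1}(\mu),\qquad h(\xi):=\|\pb(\xi)^{1/2}-\mu^{1/2}\|,\qquad H:=\{v\in L^2(\mu):\E_\mu v=0\}.
\]
Recall that $h^2\le\|\pb-\mu\|_{TV}\le 2h$. We write $\nu^n$ for the $n$-fold product of $\nu$. For a measurable function on $\Om^n$, the symbols $\E_\xi,\Var_\xi$ refer to $\pb(\xi)^n$, and $\E_\mu,\Var_\mu$ refer to $\mu^n$. For $v\in H$ we set $S_nv:=v(x_1)+\dots+v(x_n)$. Positive constants $c,C$ may change from line to line.

\section{Arcs and higher essential tangent spaces}\label{sec:tangent}

In this section we define the essential tangent space of order $\alpha$ (Definition \ref{def:tangent}). For analytic models of finite type we characterize its orthogonal complement and show that it changes only at rational values of $\alpha$ (Theorem \ref{thm:structure}).

\subsection{The essential tangent space of order $\alpha$}

For $f\in L^2(\mu^n)$ define $\nabla f\in H$ by $\la\nabla f,v\ra=\E_\mu(f\,S_nv)$, $v\in H$. The Cauchy-Schwarz inequality gives
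\begin{equation}\label{eq:bessel}
\|\nabla f\|^2\le n\Var_\mu f .
\end{equation}
A \emph{polynomial} on $\Pp(\Om)$ is a function $F(\nu)=\int f\,d\nu^n$, where $n\ge 1$ and the \emph{kernel} $f$ is bounded and measurable. The polynomials form an algebra $\Aa$. We put $\nabla F:=\nabla f$ and $\partial_vF:=\la\nabla F,v\ra$. For bounded $v$ this is the derivative of $F((1+tv)\mu)$ at $t=0$. Hence $\nabla F$ does not depend on the kernel and obeys the Leibniz rule.

\begin{definition}\label{def:arc}
A \emph{curve} is a map $\gamma:[0,1]\to M$ that is continuous at $0$ and has $\gamma(0)\in Z$. Write $\nu_t:=\pb(\gamma(t))$.
\begin{enumerate}
\item The curve is a \emph{path} with \emph{score} $v\in H$ if
\begin{equation}\label{eq:dqm}
\|\nu_t^{1/2}-\mu^{1/2}-\tfrac t2\,v\mu^{1/2}\|=o(t).
\end{equation}
\item The curve is an \emph{arc} if there are $q_1,q_2,\ldots\in\Ss(\Om)$, not all zero, with
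\[
\Big\|\nu_t-\mu-\sum_{k=1}^Nt^kq_k\Big\|_{TV}=O(t^{N+1})\quad\text{for every }N.
\]
Its \emph{order} is $e(\gamma):=\sup\{e:h(\gamma(t))=O(t^e)\}$.
\end{enumerate}
\end{definition}

If $q_j$ is the first nonzero coefficient, then $j/2\le e(\gamma)\le j$. For a real function $\psi$ defined near $Z$ and $k\ge1$ we write $c_{\gamma,k}(\psi)=a_k$ if
\[
\psi(\gamma(t))=\psi(\gamma(0))+a_1t+\dots+a_kt^k+o(t^k).
\]
Along an arc, $\nu_t^n$ has an expansion to all orders in $\Ss(\Om^n)$. Therefore $c_{\gamma,k}(F):=c_{\gamma,k}(F\circ\pb)$ defines a linear functional on $\Aa$. We call $k/(2e(\gamma))$ the \emph{weight} of the pair $(\gamma,k)$. Roughly speaking, it is the exponent $\alpha$ for which $t^k= n^{-\alpha}$ when $h(\gamma(t))= n^{-1/2}$.

\begin{definition}\label{def:tangent}
Let $1/2<\alpha\le\infty$. Denote by $\Lambda^\alpha$ the linear span of the functionals $c_{\gamma,k}$ on $\Aa$, where $\gamma$ is an arc and $(\gamma,k)$ has weight less than $\alpha$. Let $J^\alpha$ be the space of all $v\in H$ with $\partial_v\in\Lambda^\alpha$, that is, for which there is a finite relation
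\begin{equation}\label{eq:relation}
\partial_v=\sum_j\lambda_j\,c_{\gamma_j,k_j}\ \text{ on }\Aa,\qquad 1\le k_j<2\alpha\, e(\gamma_j).
\end{equation}
The \emph{essential tangent space of order $\alpha$} at $\mu$ is the closed subspace $\hat T^\alpha\subset H$ spanned by $J^\alpha$ and the scores of all paths.
\end{definition}

\begin{remark}\label{rem:contains}
Suppose that the model is $2$-integrable, i.e.\ $M$ is a Banach manifold and $\pb^{1/2}$ is a $C^1$-map. Then every $C^1$-curve starting at $\xi\in Z$ with velocity $X$ is a path with score $\partial_X\log\pb(\xi)$. The essential tangent space $\hat T_\xi M$ of \cite[Definition 2.9]{JLS2017}, with the reduced Fisher metric, is isometric to the span of these scores. Hence $\hat T_\xi M\subset\hat T^\alpha$ for all $\alpha$ and all $\xi\in Z$.
\end{remark}

We shall often use the following consequence of Lagrange interpolation. For each $N\ge1$ there are real numbers $b_{ik}$ such that every $P(t)=\sum_{k=0}^Na_kt^k$, with coefficients in a vector space, satisfies
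\begin{equation}\label{eq:lagrange}
\tau^ka_k=\sum_{i=0}^Nb_{ik}\,P(i\tau/N),\qquad \tau>0,\quad 0\le k\le N.
\end{equation}

\subsection{A characterization on analytic models}

\begin{definition}\label{def:analytic}
The model is \emph{analytic at $\mu$} if $M$ is a compact subanalytic subset of $\R^d$, and there are an open set $O\subset\R^d$ containing $Z$, a $\mu$-null set $\Om_0$, and real analytic maps $L:O\to L^2(\mu)$ and $\sigma:O\to\Ss(\Om_0)$ such that
\[
\pb(\xi)=L(\xi)\mu+\sigma(\xi)\qquad\text{for }\xi\in M\cap O.
\]
It is \emph{of finite type at $\mu$} if $\dim\Lambda^\alpha<\infty$ for all $\alpha<\infty$.
\end{definition}

Here real analytic means locally given by a norm convergent power series. The term $\sigma$ allows the support to vary, as it does at the boundary of a simplex.

For the rest of this section the model is analytic at $\mu$. Fix a compact subanalytic neighborhood $M_0\subset M\cap O$ of $Z$ in $M$. We call a real function on $M$ \emph{tame} if it is continuous and its restriction to $M_0$ is subanalytic. The tame functions form a vector space which contains $F\circ\pb$ for all $F\in\Aa$.

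\begin{lemma}\label{lem:rho}
There is a bounded measurable map $w:\Om\to\R^r$ with $\E_\mu w=0$ such that the tame function
\[
\rho(\xi):=\big(|\E_\xi w|^2+\pb(\xi)(\Om_0)\big)^{1/2}
\]
satisfies $c\,h\le\rho\le C\,h$ on $M$.
\end{lemma}

\begin{proof}
The upper bound holds for any such $w$, since $|\E_\xi w|\le 2\|w\|_\infty h(\xi)$ and $\pb(\xi)(\Om_0)\le h(\xi)^2$.

For the lower bound we use Cartan's division theorem with bounds \cite[Chapter II, Section D]{GR1965}. It says that if $u_1,\dots,u_m$ are holomorphic on a neighborhood $U$ of a point, then there are a smaller neighborhood $U'$ and a constant $K$ with the following property. Every bounded holomorphic function $u$ on $U$ whose germ lies in the ideal generated by the $u_i$ equals $\sum a_iu_i$ on $U'$, with $|a_i|\le K\sup_U|u|$.

Let $\xi_0\in Z$, and extend $L$ to a bounded holomorphic map on a complex neighborhood $U$ of $\xi_0$. For bounded measurable $f:\Om\to\R$ vanishing on $\Om_0$ put $u_f:=\int f\,(L-1)\,d\mu$. Then $u_f(\xi)=\E_\xi f-\E_\mu f$ for $\xi\in M$ near $\xi_0$. The ring of germs at $\xi_0$ is Noetherian, so finitely many $u_{f_i}$ generate the same ideal as all the $u_f$. Apply the division theorem and take the supremum over $\|f\|_{L^2(\mu)}\le1$. We get $\|L-1\|\le C\sum|u_{f_i}|$ at the real points near $\xi_0$. Consequently, on $M$ near $\xi_0$,
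\[
h^2=\int(\sqrt L-1)^2d\mu+\pb(\cdot)(\Om_0)\le C\sum|u_{f_i}|^2+\pb(\cdot)(\Om_0).
\]
If $\xi_0\notin Z$, there is an indicator function $f$ with $|\E_\xi f-\E_\mu f|\ge c$ near $\xi_0$, while $h\le\sqrt2$. Cover $M$ by finitely many neighborhoods of these two kinds, and let the components of $w$ be the functions $f-\E_\mu f$ that occur.
\end{proof}

For a tame function $u$ vanishing on $Z$ we set
\[
\ord u:=\sup\{s\ge0: |u|\le Ch^s\text{ on }M\text{ for some }C\}.
\]
The next lemma is the usual description of a \L ojasiewicz exponent by arcs, cf.\ \cite{LT2008}.

\begin{lemma}\label{lem:ord}
The number $\ord u$ is a positive rational or $\infty$. For $0<s<\infty$ the following are equivalent.
\begin{enumerate}
\item $\ord u\ge s$.
\item $|u|\le Ch^s$ on $M$ for some $C$.
\item $c_{\gamma,k}(u)=0$ for all arcs $\gamma$ and all $1\le k<s\,e(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
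Clearly (2) implies (1). It also implies (3), because it gives $u(\gamma(t))=o(t^k)$ for $k<s\,e(\gamma)$.

We use three facts from \cite{DM1996}. Compact subanalytic sets are definable in the o-minimal structure $\R_{\rm an}$. This structure has definable choice. A bounded definable function of one variable has a convergent Puiseux expansion at $0^+$.

The function $\omega(r):=\max\{|u(\xi)|:\xi\in M_0,\ \rho(\xi)\le r\}$ is definable and tends to $0$ with $r$. Outside $M_0$, $\rho$ is bounded away from zero. If $\omega$ vanishes near $0$, then (2) holds for all $s$ and we are done. Otherwise $\omega(r)\sim cr^{s_0}$ with $s_0>0$ rational, and hence $|u|\le C\rho^{s_0}$ on $M$.

Choose definably $\xi(r)\in M_0$ with $\rho(\xi(r))\le r$ and $|u(\xi(r))|=\omega(r)$. Then $\rho(\xi(r))\ge cr$ for small $r$. Take $\delta>0$ small and $N\in\N$ such that $Ns_0\in\N$ and $\gamma(t):=\xi(\delta t^N)$ extends analytically to $t=0$. Then $\gamma$ is an arc of order $N$, and $c_{\gamma,Ns_0}(u)\ne0$. Thus $\ord u=s_0$, statement (2) holds for $s\le s_0$, and (3) fails for $s>s_0$.
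\end{proof}

\begin{proposition}\label{prop:finite}
A model that is analytic at $\mu$ is of finite type at $\mu$ in each of the following cases.
\begin{enumerate}
\item The set $Z$ is finite.
\item Near $Z$ we have $\pb=\mathbf q\circ\theta$, where $\theta$ is a continuous $\R^m$-valued map vanishing on $Z$, and $\mathbf q$ is a $C^\infty$-immersion of a neighborhood of $0\in\R^m$ into $\Ss(\Om)$.
\end{enumerate}
The second case includes finite sample spaces and submodels of regular exponential families.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:ord} it suffices to show that the polynomials $F$ with $F\circ\pb=O(h^{2\alpha})$ near $Z$ have finite codimension in $\Aa$. Choosing kernels for a basis of $\Aa$, we extend all polynomials, in a linear way, to smooth functions on $\Ss(\Om)$.

In case (1), Lemma \ref{lem:ord} gives ${\rm dist}(\cdot,Z)\le Ch^\delta$ for some $\delta>0$. So it is enough that $F(L\mu+\sigma)$ vanish to order at least $2\alpha/\delta$ at each point of $Z$. In case (2) we have $|\theta|\le C\|\pb-\mu\|_{TV}\le Ch$ near $Z$. So it is enough that $F\circ\mathbf q$ vanish to order at least $2\alpha$ at $0$. In both cases these are finitely many linear conditions.
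\end{proof}

\begin{theorem}\label{thm:structure}
Let the model be analytic and of finite type at $\mu$. For $1/2<\alpha<\infty$ put $\Ii^\alpha:=\{F\in\Aa:|F\circ\pb|\le Ch^{2\alpha}\text{ for some }C\}$.
\begin{enumerate}
\item The space $\hat T^\alpha$ is finite dimensional, and
\[
\hat T^\alpha=J^\alpha=\{\nabla F:F\in\Ii^\alpha\}^\perp .
\]
\item Let $W$ be a finite dimensional space of tame functions. On the functions in $\Aa\circ\pb+W$ that vanish on $Z$, $\ord$ takes only finitely many values in each bounded interval.
\item The map $\alpha\mapsto\hat T^\alpha$ is a left continuous step function. It jumps on a locally finite set of rational numbers.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma \ref{lem:ord}, the annihilator of $\Lambda^\alpha$ in $\Aa$ is $\R\oplus\Ii^\alpha$. Since $\dim\Lambda^\alpha<\infty$, a linear functional belongs to $\Lambda^\alpha$ if and only if it vanishes on this annihilator. Applied to $\partial_v$, this gives $J^\alpha=(\nabla\Ii^\alpha)^\perp$. This space is finite dimensional because $v\mapsto\partial_v$ is injective. Along a path with score $v$ we have $\nu_t=\mu+tv\mu+o(t)$ in $\Ss(\Om)$, so $c_{\gamma,1}(F)=\partial_vF$. For $F\in\Ii^\alpha$ we have $F(\nu_t)=O(t^{2\alpha})=o(t)$. Thus all scores lie in $J^\alpha$.

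2. For $1<s<\infty$ the functions with $\ord\ge s$ form a subspace of finite codimension, since $\Ii^{s/2}$ has finite codimension in $\Aa$. Functions whose orders are distinct and less than $s$ are linearly independent modulo this subspace.

3. By Lemma \ref{lem:ord}, $\Ii^\alpha$ consists of the $F$ with $F(\mu)=0$ and $\ord(F\circ\pb)\ge2\alpha$, and finite orders are rational. Now apply (1) and (2).
\end{proof}

\section{Visible functions of order $\alpha$ and their gradients}\label{sec:vis}

In this section we extend the visible functions and generalized gradients of \cite[Section 3]{JLS2017} to the spaces $\hat T^\alpha$. We show that the mean of a regular statistic has a gradient of every order (Proposition \ref{prop:gradient}), and we prove a Taylor formula that is uniform in the sample size (Proposition \ref{prop:taylor}). Except in the examples, the model is arbitrary.

\subsection{Gradients and differentiation under the integral sign}

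\begin{definition}\label{def:visible}
A real function $\psi$ defined near $Z$ is \emph{$\alpha$-visible} if it is constant on $Z$, the coefficients $c_{\gamma,k}(\psi)$ exist for all pairs of weight less than $\alpha$, and there is $g\in\hat T^\alpha$ such that
\begin{enumerate}
\item $c_{\gamma,1}(\psi)=\la g,v\ra$ for every path $\gamma$ with score $v$;
\item $\sum_j\lambda_jc_{\gamma_j,k_j}(\psi)=\la g,v\ra$ for every relation \eqref{eq:relation}.
\end{enumerate}
We call $\nabla^\alpha\psi:=g$ the \emph{gradient of order $\alpha$} of $\psi$.
\end{definition}

The gradient is unique, and it is determined by the values of $\psi$ on an arbitrarily small neighborhood of $Z$. If $\nabla^{\alpha'}\psi$ exists and $\alpha<\alpha'$, then its orthogonal projection to $\hat T^\alpha$ is $\nabla^\alpha\psi$. If $\psi=O(h^{2\alpha})$, then $\nabla^\alpha\psi=0$.

Following \cite[Definition 3.2]{JLS2017}, we call a statistic $f:\Om^n\to\R$ \emph{regular} if $\xi\mapsto\E_\xi f^2$ is bounded near each point of $Z$.

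Let $a=(\mu^n)^{1/2}$ and $b=(\pb(\xi)^n)^{1/2}$, and let $f$ have finite variance under both measures. Then
\[
(\E_\xi f-\E_\mu f)\la a,b\ra=\la(f-\E_\mu f)a,b\ra-\la a,(f-\E_\xi f)b\ra .
\]
Since $\la a,b\ra=(1-h(\xi)^2/2)^n$, it follows that
\begin{equation}\label{eq:means}
|\E_\xi f-\E_\mu f|\le2\sqrt{\Var_\mu f}+2\sqrt{\Var_\xi f}\qquad\text{if }h(\xi)\le n^{-1/2}.
\end{equation}

For fixed $n$ the next lemma is classical, see \cite[Lemma 1]{Janssen2003} and \cite[Proposition 3.3]{JLS2017}. We need to let $n$ vary.

\begin{lemma}\label{lem:path}
Let $\gamma$ be a path with score $v$, and let $t_j>0$ and $n_j\geq 1$ satisfy $n_jt_j^2\to0$. Let $f_j:\Om^{n_j}\to\R$ be such that $n_j\Var_\mu f_j$ and $n_j\Var_{\gamma(t_j)}f_j$ are bounded. Then
\[
\frac{\E_{\gamma(t_j)}f_j-\E_\mu f_j}{t_j}-\la\nabla f_j,v\ra\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We drop the index $j$ and put $u=t\sqrt n$, $S=S_nv/\sqrt n$, $a=(\mu^n)^{1/2}$, $b=(\nu_t^n)^{1/2}$. Write $\nu_t^{1/2}=x\mu^{1/2}+y$ with $y\perp\mu^{1/2}$. Then $x=(1-\|y\|^2)^{1/2}$ and $y=\frac t2v\mu^{1/2}+o(t)$. The $n$-th tensor power of this sum expands into mutually orthogonal terms. The term without a factor $y$ is $x^na=a+O(u^2)$. The terms with one factor $y$ add up to $\frac u2Sa+o(u)$. The remaining terms have total squared norm at most $\binom n2\|y\|^4=O(u^4)$. Hence
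\[
b-a=\tfrac u2\,Sa+o(u).
\]
Put $Y=\sqrt n(f-\E_\mu f)$. By \eqref{eq:means}, both $\|Ya\|$ and $\|Yb\|$ are bounded. Therefore
\[
\frac{\E_{\gamma(t)}f-\E_\mu f}{t}=\frac{\la Y(a+b),b-a\ra}{u}
=\la Ya,Sa\ra+\tfrac12\la Y(b-a),Sa\ra+o(1).
\]
The first term on the right is $\la\nabla f,v\ra$. For any $R>0$,
\[
|\la Y(b-a),Sa\ra|\le R\,\|Ya\|\,\|b-a\|+(\|Ya\|+\|Yb\|)\,\|S1_{\{|S|>R\}}a\| .
\]
The variables $(S_nv)^2/n$ are uniformly integrable, by the central limit theorem and the constancy of their means. Let first $j\to\infty$ and then $R\to\infty$.
\end{proof}

Along arcs, the same regularity condition permits differentiation to all orders.

\begin{lemma}\label{lem:arc}
Let $\gamma$ be an arc, and let $\sum_{k\ge0}t^kQ_k$ be the expansion of $\nu_t^n$ in $\Ss(\Om^n)$. If $f:\Om^n\to\R$ is regular, then $f$ is $|Q_k|$-integrable, and $\psi(\xi):=\E_\xi f$ satisfies $c_{\gamma,k}(\psi)=\int f\,dQ_k$ for all $k\ge1$.
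\end{lemma}

\begin{proof}
Fix $k$ and take $N>4k$. Apply \eqref{eq:lagrange} to the expansion up to degree $N$, and use Chebyshev's inequality. For small $\tau$ we obtain
\[
|Q_k|(\{|f|>B\})\le C\tau^{-k}(B^{-2}+\tau^{N+1}).
\]
For large $B$ choose $\tau=B^{-2/(N+1)}$. The right side becomes $CB^{-2+2k/(N+1)}$, and the exponent is less than $-3/2$. Hence $f\in L^{3/2}(|Q_k|)$ for every $k$.

Now let $N$ be arbitrary and put $R_t=\nu_t^n-\sum_{k\le N}t^kQ_k$. Then $\int|f|^{3/2}d|R_t|$ is bounded for small $t$. H\"older's inequality gives
\[
\int|f|\,d|R_t|\le C\|R_t\|_{TV}^{1/3}=O(t^{(N+1)/3}).
\]
As $N$ is arbitrary, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:gradient}
If $f:\Om^n\to\R$ is regular, then $\psi(\xi)=\E_\xi f$ is $\alpha$-visible for all $1/2<\alpha\le\infty$, and $\nabla^\alpha\psi$ is the orthogonal projection of $\nabla f$ to $\hat T^\alpha$.
\end{proposition}

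\begin{proof}
Condition (1) of Definition \ref{def:visible} is Lemma \ref{lem:path} with $n_j=n$. Given a relation \eqref{eq:relation}, evaluate it on the polynomials $\nu\mapsto\nu^n(A)$, $A\subset\Om^n$ measurable. This yields the equality of measures $(S_nv)\mu^n=\sum_j\lambda_jQ_{j,k_j}$, where $Q_{j,k}$ are the coefficients belonging to $\gamma_j$. Integrate $f$ and use Lemma \ref{lem:arc} to obtain condition (2).
\end{proof}

\subsection{A Taylor formula uniform in the sample size}

\begin{proposition}\label{prop:taylor}
Let $\gamma$ be an arc, $\beta>1/(2e(\gamma))$, $K>0$, and $k_0\ge0$ an integer. There are $D$ and $C$ with the following property. For all large $n$ and every $F\in\Aa$ with a kernel $f$ on $\Om^n$ there are real numbers $a_0,\dots,a_D$ such that $a_0=F(\mu)$, $a_k=c_{\gamma,k}(F)$ for $1\le k\le k_0$, and
\[
\Big|F(\nu_t)-\sum_{k=0}^Da_kt^k\Big|\le C\|f\|_\infty\,n^{-K}\qquad\text{for }0\le t\le n^{-\beta}.
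\]
\end{proposition}

\begin{proof}
Choose $e<e(\gamma)$ with $2e\beta>1$, and an integer $N\ge\max(k_0,2e)$ with $\beta(N+1)\ge K+1$. Put $\tau=n^{-\beta}$ and $\eps=\tau^e$. For complex $z$ consider the complex measure
\[
\pi_z:=\mu+\sum_{k=1}^Nz^kq_k .
\]
We first show that the product $\pi_z^n$ stays bounded on a disc much larger than $[0,\tau]$.

For $0\le t\le\tau$ the identity
\[
\nu_t-\mu=2\mu^{1/2}(\nu_t^{1/2}-\mu^{1/2})+(\nu_t^{1/2}-\mu^{1/2})^2
\]
writes $\nu_t-\mu$ as $v\mu+\sigma$ with $\|v\|_{L^2(\mu)}\le C\eps$ and $\|\sigma\|_{TV}\le C\eps^2$. Moreover $\|\nu_t-\pi_t\|_{TV}\le C\tau^{N+1}\le C\eps^2$. Applying \eqref{eq:lagrange} to $\pi_t-\mu$, we get for $1\le k\le N$
\[
\tau^kq_k=v_k\mu+\sigma_k,\qquad\|v_k\|_{L^2(\mu)}\le C\eps,\quad\|\sigma_k\|_{TV}\le C\eps^2 .
\]
Since $q_k(\Om)=0$, we have $|\E_\mu v_k|\le C\eps^2$. After moving this constant into $\sigma_k$ we may assume $v_k\in H$.

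Let $R=n^{(2e\beta-1)/(2N)}$, so that $R^{2N}\eps^2=1/n$. As the $v_k$ are orthogonal to $1$, we find for $|z|\le R\tau$
\[
\|\pi_z\|_{TV}\le\Big\|1+\sum_k(z/\tau)^kv_k\Big\|_{L^2(\mu)}+CR^N\eps^2\le1+CR^{2N}\eps^2=1+\frac Cn .
\]
Hence $\|\pi_z^n\|_{TV}\le C$ on this disc.

Write $\int f\,d\pi_z^n=\sum_ka_kz^k$. Then $a_0=F(\mu)$ and $a_k=c_{\gamma,k}(F)$ for $1\le k\le N$. Cauchy's estimate gives $|a_k|\le C\|f\|_\infty(R\tau)^{-k}$. Once $R\ge2$, the terms with $k>D$ contribute at most $C\|f\|_\infty R^{-D}$ on $[0,\tau]$. Since $R$ is a positive power of $n$, we have $R^{-D}\le n^{-K}$ for a fixed large $D$. Finally, replacing one factor at a time, we obtain on $[0,\tau]$
\[
\|\nu_t^n-\pi_t^n\|_{TV}\le Cn\,\tau^{N+1}\le Cn^{-K}.\qedhere
\]
\end{proof}

\subsection{Application to finite sample spaces and to the skew-normal family}

\begin{example}\label{ex:monomial}
Let $k_0<\dots<k_r$ be positive integers, none of which is a sum of two or more of them, repetitions allowed. Let $\mu$ be uniform on a set of $r+2$ points, and let $v_0,\dots,v_r$ be an orthonormal basis of $H$. For small $\delta$ consider
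\[
\pb(t)=\Big(1+\sum_it^{k_i}v_i\Big)\mu,\qquad t\in[-\delta,\delta].
\]
The arc $\gamma(t)=\delta t$ has order $k_0$, and $c_{\gamma,k_i}=\delta^{k_i}\partial_{v_i}$ by the assumption on the exponents. On the other hand, the polynomial $\int v_i\,d\nu$ has gradient $v_i$ and equals $t^{k_i}$ on the model, so it lies in $\Ii^\alpha$ if $k_i\ge2\alpha k_0$. By Theorem \ref{thm:structure},
\[
\hat T^\alpha=\spn\{v_i:k_i<2\alpha k_0\}.
\]
The cusp $(k_0,k_1)=(2,3)$ has its jump at $\alpha=3/4$. Every finite set of rationals in $(1/2,1)$ occurs as a set of jumps.

For $(k_0,k_1)=(3,4)$ the parameter $t^3$ makes the model $2$-integrable with a positive definite Fisher metric. Even so, $\hat T^\alpha$ is two dimensional for $\alpha>2/3$. Thus the new directions cannot be obtained by a better choice of parameter.
\end{example}

\begin{example}\label{ex:skew}
The skew-normal family \cite{Azzalini1985} has the densities
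\[
\frac2\omega\,\phi\Big(\frac{x-a}\omega\Big)\,\Phi\Big(\lambda\,\frac{x-a}\omega\Big),
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. Let $M\subset\{\omega>0\}$ be a compact box with $(a,\omega,\lambda)=(0,1,0)$ in its interior, and let $\mu=N(0,1)$. Denote by $\He_j$ the monic Hermite polynomials, so that $\|\He_j\|^2=j!$. The Fisher information is degenerate at this point, see \cite{HL2014}: the three partial scores span only $\He_1$ and $\He_2$. We claim that
\begin{equation}\label{eq:skew}
\hat T^\alpha=\spn\{\He_j:1\le j\le5,\ j<6\alpha\}.
\end{equation}
So the dimension is $3$ for $\alpha\le2/3$, it is $4$ for $2/3<\alpha\le5/6$, and it is $5$ for $\alpha>5/6$.

The likelihood ratio $L$ is holomorphic in the parameters near $(0,1,0)$ and is bounded there by $Ce^{x^2/8}\in L^2(\mu)$. Hence the model is analytic at $\mu$. With $b=\omega\lambda/\sqrt{1+\lambda^2}$, the moment generating function is $2e^{as+\omega^2s^2/2}\Phi(bs)$. The cumulants are therefore
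\[
\kappa_1=a+\zeta_1b,\qquad\kappa_2=\omega^2+\zeta_2b^2,\qquad\kappa_j=\zeta_jb^j\quad(j\ge3),
\]
where $\zeta_j=(\log\Phi)^{(j)}(0)$. With $u=\sqrt{2/\pi}$ we have $\zeta_3=2u^3-u$, $\zeta_4=4u^2-6u^4$ and $\zeta_5=3u-20u^3+24u^5$, and none of these is zero. In particular $Z$ is one point, so the model is of finite type. The functions $\kappa_1,\kappa_2,b$ are analytic coordinates near $Z$. Put $\eta_j(\xi)=\E_\xi\He_j$. Then $L=\sum_j\eta_j\He_j/j!$ near $Z$, and
\begin{equation}\label{eq:eta}
\sum_{j\ge0}\eta_j\frac{s^j}{j!}=\exp\Big(\kappa_1s+(\kappa_2-1)\frac{s^2}2+\sum_{j\ge3}\zeta_jb^j\frac{s^j}{j!}\Big).
\end{equation}

Along the arc $\kappa_1=0$, $\kappa_2=1$, $b=\delta t$ we get $L=1+\sum_{j=3}^5\zeta_jb^j\He_j/j!+O(b^6)$. This arc has order $3$, and $c_{\gamma,j}$ is a nonzero multiple of $\partial_{\He_j}$ for $j=3,4,5$. This proves the inclusion $\supset$ in \eqref{eq:skew}.

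For the other inclusion, note that a product $\eta_{i_1}\cdots\eta_{i_m}$ with $m\ge2$ and all $i_k\ge1$ is the mean of the regular statistic $\prod_k\He_{i_k}(x_k)$, whose gradient is zero. Every integer $j\ge3$ is a sum of threes, fours and fives. So by \eqref{eq:eta}, each $\eta_j$ is a weighted homogeneous polynomial of degree $j$ in $\kappa_1,\kappa_2-1,\kappa_3,\kappa_4,\kappa_5$, and hence in $\eta_1,\dots,\eta_5$, with the weights $1,\dots,5$. For $j\ge6$ every monomial has at least two factors. Thus there is a regular statistic with gradient $\He_j$ and mean identically zero. By Proposition \ref{prop:gradient}, $\He_j\perp\hat T^\infty$ for $j\geq 6$.

In the same way $\kappa_j$, $j=3,4,5$, is the mean of a regular statistic with gradient $\He_j$. The Cauchy-Schwarz inequality gives $|\kappa_3|\le Ch$, so $\kappa_j=O(h^{j/3})$. For $\alpha\le j/6$ we conclude that $\nabla^\alpha\kappa_j=0$, that is, $\He_j\perp\hat T^\alpha$. This proves \eqref{eq:skew}.
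\end{example}

\section{The sharp Cram\'er-Rao inequality}\label{sec:CR}

In this section $V$ is a real topological vector space, $\varphi:M\to V$ is a feature, and $\varphi^l:=l\circ\varphi$ for $l\in V^*$. We prove the two inequalities (Theorems \ref{thm:CR} and \ref{thm:CRalpha}) and the converse (Theorem \ref{thm:sharp}). We then discuss special cases and related results.

\subsection{Bias and variance of a sequence of estimators}

An \emph{estimator} is a map $\hat\varphi:\Om^n\to V$ all of whose coordinates $\hat\varphi^l=l\circ\hat\varphi$ are measurable. It is \emph{regular} if all $\hat\varphi^l$ are regular. If $\hat\sigma:\Om\to M$ is $\varphi$-regular in the sense of \cite{JLS2017}, then $\varphi\circ\hat\sigma$ is a regular estimator. The \emph{variance} of $\hat\varphi$ at $\mu$ is the quadratic form $V_\mu[\hat\varphi](l,l):=\Var_\mu\hat\varphi^l$ on $V^*$.

\begin{definition}\label{def:order}
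Let $1/2<\alpha<\infty$. A sequence $\hat\varphi_n:\Om^n\to V$ of estimators of $\varphi$ has \emph{order $\alpha$ at $\mu$} if for each $l\in V^*$ and each point of $Z$ there are a neighborhood $U$ of that point and a constant $C$ such that, for all large $n$,
\begin{equation}\label{eq:order}
|\E_\xi\hat\varphi_n^l-\varphi^l(\xi)|\le Cn^{-\alpha},\qquad\Var_\xi\hat\varphi_n^l\le C/n
\end{equation}
for all $\xi\in U$ with $h(\xi)\le n^{-1/2}$. It has \emph{order $\alpha$ uniformly} if for each $l$ there is a $C$ such that, for all large $n$, \eqref{eq:order} holds on all of $M$.
\end{definition}

The second condition in \eqref{eq:order} is the analogue of regularity for sequences. Nothing is assumed about derivatives of the bias.

\subsection{General Cram\'er-Rao inequalities}

\begin{theorem}[Cram\'er-Rao inequality for fixed sample size]\label{thm:CR}
Let $(M,\Om,\pb)$ be any statistical model and $\hat\varphi:\Om^n\to V$ a regular estimator. For each $l\in V^*$ the mean $\psi^l(\xi):=\E_\xi\hat\varphi^l$ is $\infty$-visible, and
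\[
n\,V_\mu[\hat\varphi](l,l)\ge\|\nabla^\infty\psi^l\|^2 .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:gradient}, $\nabla^\infty\psi^l$ exists and is an orthogonal projection of $\nabla\hat\varphi^l$. Now use \eqref{eq:bessel}.
\end{proof}

In the next theorem the bound depends only on the feature $\varphi$ and the exponent $\alpha$.

\begin{theorem}[Cram\'er-Rao inequality of order $\alpha$]\label{thm:CRalpha}
Let $(M,\Om,\pb)$ be any statistical model, and let $(\hat\varphi_n)$ be a sequence of estimators of $\varphi$ of order $\alpha$ at $\mu$. Assume that the derivatives $c_{\gamma,1}(\varphi^l)$ exist for those paths $\gamma$, if any, whose scores lie outside the closure of $J^\alpha$. Then each $\varphi^l$ is $\alpha$-visible, and
\begin{equation}\label{eq:main}
\liminf_{n\to\infty}\,n\,V_\mu[\hat\varphi_n](l,l)\ge\|\nabla^\alpha\varphi^l\|^2 .
\end{equation}
\end{theorem}

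\begin{proof}
Fix $l$ and put $\psi=\varphi^l$. On $Z$ we have $\psi=\lim\E_\mu\hat\varphi_n^l$, so $\psi$ is constant there.

\emph{Step 1: truncation.} By \eqref{eq:means}, the second moments $\E_\xi(\hat\varphi_n^l)^2$ are bounded on the sets appearing in Definition \ref{def:order}. Let $f_n$ be the point of $[-n^\alpha,n^\alpha]$ nearest to $\hat\varphi_n^l$. Then $|f_n-\hat\varphi_n^l|\le n^{-\alpha}(\hat\varphi_n^l)^2$, and truncation does not increase variances. Hence $f_n$ again satisfies \eqref{eq:order}, and it suffices to bound $\Var_\mu f_n$ from below. Let $F_n\in\Aa$ have the kernel $f_n$. By \eqref{eq:bessel}, the vectors $g_n:=\nabla F_n$ are bounded in $H$.

\emph{Step 2: arcs.} We show that for every pair $(\gamma,k)$ of weight less than $\alpha$ the coefficient $c_{\gamma,k}(\psi)$ exists and
\begin{equation}\label{eq:coeff}
c_{\gamma,k}(F_n)\longrightarrow c_{\gamma,k}(\psi).
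\end{equation}
Let $k_0$ be the largest integer less than $2\alpha e(\gamma)$. Choose $s$ with $k_0<s<2\alpha e(\gamma)$, so that $s<k_0+1$. Put $\beta=\alpha/s$ and $\tau_n=n^{-\beta}$. Then $\beta>1/(2e(\gamma))$. So for large $n$ the bounds \eqref{eq:order} apply at $\gamma(t)$ for all $t\le\tau_n$. Proposition \ref{prop:taylor} with $K=2\alpha$ provides numbers $a_{n,k}$, equal to $c_{\gamma,k}(F_n)$ for $1\le k\le k_0$, such that
\begin{equation}\label{eq:approx}
\Big|\psi(\gamma(t))-\sum_{k=0}^Da_{n,k}t^k\Big|\le Cn^{-\alpha}=C\tau_n^s\qquad\text{for }0\le t\le\tau_n .
\end{equation}
For $n\le n'\le2n$, compare the two polynomials on $[0,\tau_{2n}]$ by means of \eqref{eq:lagrange}. This gives
\[
|a_{n,k}-a_{n',k}|\le C\tau_n^{s-k},\qquad0\le k\le D .
\]
We sum these estimates over dyadic blocks. For $k\le k_0$ the exponent $s-k$ is positive, so $a_{n,k}$ has a limit $a_k$ and $|a_{n,k}-a_k|\le C\tau_n^{s-k}$. For $k>k_0$ the exponent is negative, so $|a_{n,k}|\le C\tau_n^{s-k}$. Inserting both bounds in \eqref{eq:approx} for $\tau_{n+1}<t\le\tau_n$, we get
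\[
\psi(\gamma(t))=\sum_{k=0}^{k_0}a_kt^k+O(t^s),\qquad a_0=\psi(\gamma(0)).
\]
This proves \eqref{eq:coeff}. For every relation \eqref{eq:relation} it follows that
\begin{equation}\label{eq:limarc}
\la g_n,v\ra\longrightarrow\sum_j\lambda_jc_{\gamma_j,k_j}(\psi).
\end{equation}
Since $(g_n)$ is bounded, $\la g_n,v\ra$ converges for all $v$ in the closure of $J^\alpha$.

\emph{Step 3: paths.} Let $\gamma$ be a path with score $v$. Choose $\beta\in(1/2,\alpha)$ and put $n(t)=\lfloor t^{-1/\beta}\rfloor$. As $t\to0$ we have $n(t)t^2\to0$ and $n(t)^{-\alpha}=o(t)$, and $n(t)$ runs through all large integers. By Lemma \ref{lem:path} and \eqref{eq:order},
\begin{equation}\label{eq:limpath}
\frac{\psi(\gamma(t))-\psi(\gamma(0))}t-\la g_{n(t)},v\ra\longrightarrow0 .
\end{equation}
If $v$ lies in the closure of $J^\alpha$, the second term converges by Step 2. Otherwise the first term converges by assumption. In both cases $c_{\gamma,1}(\psi)$ exists and equals $\lim\la g_n,v\ra$.

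\emph{Step 4: conclusion.} The projections of the $g_n$ to $\hat T^\alpha$ are bounded, and their scalar products with a total subset of $\hat T^\alpha$ converge. So they converge weakly to some $g\in\hat T^\alpha$. By \eqref{eq:limarc} and \eqref{eq:limpath}, $\psi$ is $\alpha$-visible with $\nabla^\alpha\psi=g$. Finally, by \eqref{eq:bessel},
\[
\|g\|^2\le\liminf\|g_n\|^2\le\liminf n\Var_\mu f_n .\qedhere
\]
\end{proof}

\subsection{Sharpness of the bound}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let the model be analytic and of finite type at $\mu$. Let $\dim V<\infty$, let $|\cdot|$ be a norm on $V^*$, let $\varphi:M\to V$ be continuous and subanalytic, and let $1/2<\alpha<\infty$.
\begin{enumerate}
\item A sequence of estimators of $\varphi$ of order $\alpha$ at $\mu$ exists if and only if all $\varphi^l$ are $\alpha$-visible. In this case every such sequence satisfies \eqref{eq:main}, and for each $\eps>0$ there is one with
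\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\,n\,V_\mu[\hat\varphi_n](l,l)\le\|\nabla^\alpha\varphi^l\|^2+\eps|l|^2\qquad\text{for all }l\in V^*.
\end{equation}
\item If some sequence of estimators of $\varphi$ has order $\alpha$ uniformly, then the sequence in \eqref{eq:upper} can be chosen to have order $\alpha$ uniformly.
\item In the situation of (2) one can take $\eps=0$, unless $\alpha$ belongs to a locally finite set of rational numbers that depends only on the model, $\mu$ and $\varphi$.
\end{enumerate}
\end{theorem}

The hypothesis of (2) holds for every $\alpha$ if $\varphi$ has an unbiased estimator with bounded variance for some sample size, because one can average it over disjoint blocks.

\begin{proof}
By Theorem \ref{thm:structure}, all scores lie in $J^\alpha$. So Theorem \ref{thm:CRalpha} applies with no assumption on derivatives. This gives \eqref{eq:main} and the necessity in (1).

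For the rest, let $\psi=\varphi^l$ be $\alpha$-visible, with gradient $g$ and value $\psi_0$ on $Z$. For $f:\Om^n\to\R$ put
\[
d_n(f):=\sqrt n\,\big\|f-\psi_0-n^{-1}S_ng\big\|_{L^2(\mu^n)} .
\]
It suffices to find estimators $f_n$ of $\psi$ of the required order for which $\limsup d_n(f_n)$ is arbitrarily small, and is zero in case (3). Indeed, doing this for a basis of $V^*$ gives \eqref{eq:upper}, because $\nabla^\alpha\varphi^l$ is linear in $l$.

\emph{Step 1: polynomial approximation.} The relations \eqref{eq:relation} with $v=0$ show that $c_{\gamma,k}\mapsto c_{\gamma,k}(\psi)$ extends to a linear functional on $\Lambda^\alpha$. Since $\dim\Lambda^\alpha<\infty$, this functional is the evaluation at some $F_0\in\Aa$. Adding a constant, we arrange $F_0(\mu)=\psi_0$. By Lemma \ref{lem:ord}, $|F_0\circ\pb-\psi|\le Ch^{2\alpha}$. Moreover $\nabla F_0-g$ is orthogonal to $J^\alpha$, so it lies in the closure of $\nabla\Ii^\alpha$ by Theorem \ref{thm:structure}. Adding elements of $\Ii^\alpha$ to $F_0$, we obtain $F_j\in\Aa$ with
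\begin{equation}\label{eq:Fj}
|F_j\circ\pb-\psi|\le C_jh^{2\alpha}\ \text{ on }M,\qquad\nabla F_j\to g .
\end{equation}

Fix $j$. Let $U_n$ be the U-statistic of $F_j$, that is, the average of a fixed kernel over all ordered tuples of distinct observations. It is unbiased for $F_j$. By Hoeffding's variance formula \cite{Hoeffding1948}, there is a polynomial $G\in\Aa$ with $G(\mu)=\|\nabla F_j\|^2$ such that
\begin{equation}\label{eq:U}
\Var_\xi U_n=G(\pb(\xi))/n+O(n^{-2})\quad\text{uniformly on }M.
\end{equation}
As $\nabla U_n=\nabla F_j$, it follows that $U_n-\psi_0-n^{-1}S_n\nabla F_j$ has norm $O(1/n)$ in $L^2(\mu^n)$. Hence $d_n(U_n)\to\|\nabla F_j-g\|$. By \eqref{eq:Fj} and \eqref{eq:U}, the sequence $(U_n)$ has order $\alpha$ at $\mu$. This proves (1).

\emph{Step 2: a test.} Let $m=\lfloor n/2\rfloor$, and take $w$ and $\rho$ from Lemma \ref{lem:rho}. Let $\chi:\Om^m\to\{0,1\}$ be the indicator of the event that no observation lies in $\Om_0$ and $|\sum_iw(x_i)|\le j\sqrt m$. Put $A_n(\xi)=\E_\xi\chi$. By Chebyshev's inequality,
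\begin{equation}\label{eq:level}
\E_\mu(1-\chi)\le j^{-2}\,\E_\mu|w|^2 .
\end{equation}
We claim that $A_n\le C_je^{-cm\rho^2}$ on $M$. This is trivial where $\rho\sqrt m<4j$. Where $\pb(\xi)(\Om_0)\ge\rho^2/2$, we have $A_n\le e^{-m\rho^2/2}$. In the remaining case $|\E_\xi w|\ge\rho/\sqrt2$, so $\chi=1$ forces the sample mean of $w$ to deviate from $\E_\xi w$ by at least $\rho/4$. Then the claim follows from Hoeffding's inequality for bounded variables, applied to each coordinate. Consequently
\begin{equation}\label{eq:power}
\sup_MA_nh^s=O(n^{-s/2})\qquad\text{for every }s>0 .
\end{equation}

\emph{Step 3: gluing.} Let $(f^0_n)$ be a sequence of estimators of $\psi$ that has order $\alpha$ uniformly. Let $X',X''$ be two disjoint blocks of $m$ observations, and put
\begin{align*}
Y(X',X'')&:=\chi(X')\,U_m(X'')+(1-\chi(X'))\,f^0_m(X''),\\
f_{n,j}&:=\tfrac12\big(Y(X',X'')+Y(X'',X')\big).
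\end{align*}
In what follows, $C$ does not depend on $j$. The blocks are independent, so the bias of $f_{n,j}$ is $A_n(F_j\circ\pb-\psi)$ plus $1-A_n$ times the bias of $f_m^0$. Thus
\begin{equation}\label{eq:bias}
\sup_\xi|\E_\xi f_{n,j}-\psi(\xi)|\le\sup_MA_n|F_j\circ\pb-\psi|+Cn^{-\alpha}.
\end{equation}
For fixed $j$ this is $O(n^{-\alpha})$ by \eqref{eq:Fj} and \eqref{eq:power}. Next,
\[
\Var_\xi f_{n,j}\le\E_\xi(Y-\psi(\xi))^2\le A_n(\xi)\Big(\Var_\xi U_m+\big(F_j(\pb(\xi))-\psi(\xi)\big)^2\Big)+\frac Cn .
\]
We have $|G\circ\pb-G(\mu)|\le C_jh$, and $G(\mu)=\|\nabla F_j\|^2$ is bounded in $j$. Since $2\alpha>1$, we conclude from \eqref{eq:Fj}, \eqref{eq:U} and \eqref{eq:power} that
\begin{equation}\label{eq:var}
\limsup_{n\to\infty}\,\sup_\xi\,n\Var_\xi f_{n,j}\le C .
\end{equation}
So $(f_{n,j})_n$ has order $\alpha$ uniformly.

Finally, the norm in $L^2(\mu^n)$ of $f_{n,j}-\frac12(U_m(X')+U_m(X''))$ is at most $(\E_\mu(1-\chi))^{1/2}\,\|f_m^0-U_m\|_{L^2(\mu^m)}$. For large $n$ this is at most $C/(j\sqrt n)$ by \eqref{eq:level}. Together with Step 1 this gives
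\begin{equation}\label{eq:dn}
\limsup_{n\to\infty}d_n(f_{n,j})\le\|\nabla F_j-g\|+C/j .
\end{equation}
Taking $j$ large proves (2).

\emph{Step 4: exact attainment.} Apply Theorem \ref{thm:structure}(2) with $W=\{\varphi^l:l\in V^*\}$, and exclude those $\alpha$ for which $2\alpha$ is one of the values of $\ord$. For all other $\alpha$ we have $\ord(F_j\circ\pb-\psi)>2\alpha$. So by \eqref{eq:power} the first term on the right of \eqref{eq:bias} is $o(n^{-\alpha})$ for each $j$. If $j(n)\to\infty$ slowly enough, then \eqref{eq:bias}, \eqref{eq:var} and \eqref{eq:dn} show that $(f_{n,j(n)})$ has order $\alpha$ uniformly and that $d_n(f_{n,j(n)})\to0$. This proves (3).
\end{proof}

The estimators just constructed depend on $\mu$, as locally best estimators usually do. They take values in $V$, and not necessarily in $\varphi(M)$. The next example shows that the finite type condition cannot be dropped from Theorem \ref{thm:sharp}.

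\begin{example}\label{ex:infinite}
Under $\mu$ let $y,r_0,r_1,\ldots$ be independent uniform random signs. Put $u_b=\sum_kb^kr_k/k!$ and
\[
\pb(a,b)=\Big(1+au_b+\frac{a^2}{2-b}\,y\Big)\mu,\qquad|a|\le\tfrac14,\quad|b|\le1 .
\]
This model is analytic at $\mu$, and $c|a|\le h\le C|a|$. The feature $\psi=a^2/(2-b)$ is the mean of $y$, so it is $\infty$-visible.

We first check that $\nabla^\infty\psi=0$. Along paths this holds since $\psi=O(h^2)$. Along an arc, the means $a$ of $r_0$ and $ab$ of $r_1$ have expansions, and that of $a$ is nonzero. Hence $b(t)=b(0)+O(t)$. Given a relation \eqref{eq:relation}, choose a polynomial $P(b)$ that agrees with $1/(2-b)$ to high order at the starting points of its arcs. Then $\psi$ and $a\cdot aP(b)$ have the same coefficients $c_{\gamma_j,k_j}$. The latter function is a product of two elements of $\Aa$ vanishing at $\mu$, so its gradient is zero. Thus the right side of \eqref{eq:main} is $0$.

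Now let $(f_n)$ be estimators of $\psi$ of order $\alpha>1$ at $\mu$, and fix $\beta\in(1/2,\alpha/2)$. The mean of $f_n$ is a polynomial in $a$. By the Cauchy-Schwarz inequality it is uniformly bounded for complex $|a|\le n^{-1/2}$ and $b\in[-1,1]$. So on $0\le a\le n^{-\beta}$ it differs by $O(n^{-\alpha})$ from its Taylor polynomial of some fixed degree. By \eqref{eq:lagrange} and the compactness of $Z$, the coefficient of $a^2$ in the bias is $O(n^{-\delta})$ uniformly in $b$, where $\delta=\alpha-2\beta>0$. This coefficient is
\[
\frac{\la\nabla f_n,y\ra-1}{2-b}+B_n(b),\qquad B_n(b):=\E_\mu\Big(f_n\sum_{i<i'}u_b(x_i)u_b(x_{i'})\Big).
\]
The function $B_n$ is entire, with $|B_n(b)|\le Cn^2e^{2|b|}$. So its $k$-th Chebyshev coefficient is at most $C_Rn^2R^{-k}$ in modulus, for every $R>1$. For $k\geq 1$ that of $1/(2-b)$ is $\frac2{\sqrt3}(2-\sqrt3)^k\ge4^{-k}$. Therefore
\[
|\la\nabla f_n,y\ra-1|\le 4^k\,(Cn^{-\delta}+C_Rn^2R^{-k}).
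\]
Taking $k=\lfloor\frac\delta2\log_4n\rfloor$ and $R$ large, we see that $\la\nabla f_n,y\ra\to1$. By \eqref{eq:bessel}, $\liminf n\Var_\mu f_n\ge1$.
\end{example}

\subsection{Special cases}

(A) Let the model be $2$-integrable, $n=1$, $\xi\in Z$, and $\hat\varphi=\varphi\circ\hat\sigma$ with $\hat\sigma$ a $\varphi$-regular estimator. By Remark \ref{rem:contains}, the generalized Fisher gradient of $\psi^l$ in \cite{JLS2017} is the projection of $\nabla^\infty\psi^l$ to the closure of $\hat T_\xi M$. With $\hat{\mathfrak g}$ the reduced Fisher metric, Theorem \ref{thm:CR} reads
\[
V_\mu[\hat\varphi](l,l)\ge\|d\psi^l\|^2_{\hat{\mathfrak g}^{-1}}(\xi)+{\rm dist}\big(\nabla^\infty\psi^l,\hat T_\xi M\big)^2 .
\]
Dropping the last term gives \cite[Theorem 4.4]{JLS2017}.

\medskip

(B) Let the model be analytic at $\mu$ with $\sigma=0$, and let $Z$ be a single interior point of $M\subset\R^d$ at which the Fisher metric is nondegenerate. Choose bounded $w_1,\dots,w_d\in H$ whose means are local coordinates. For bounded $w\in H$, subtract from the mean of $w$ a Taylor polynomial of high degree in these coordinates. The result is an element of $\Ii^\alpha$ with gradient in $w+\spn\{w_i\}$. By Theorem \ref{thm:structure}, $\dim\hat T^\alpha\le d$. So every $\hat T^\alpha$ is the ordinary tangent space, and \eqref{eq:main} is the classical bound.

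\medskip

(C) In the skew-normal family of Example \ref{ex:skew}, the cumulants have unbiased estimators with bounded variance on $M$. By \eqref{eq:skew} and Theorem \ref{thm:sharp}, the infimum of $\limsup n\Var_\mu$ over all sequences that have order $\alpha$ uniformly is as follows.
\[
\begin{array}{c|ccc}
 & \ 1/2<\alpha\le2/3\ & \ 2/3<\alpha\le5/6\ & \ \alpha>5/6\ \\ \hline
\kappa_3 & 6 & 6 & 6\\
\kappa_4 & 0 & 24 & 24\\
\kappa_5 & 0 & 0 & 120
\end{array}
\]
The essential tangent space gives the bound $0$ in all three rows. The common case of a bias $O(1/n)$ falls in the last column. The gain is also present at fixed sample size. For the sample mean of $\He_4$, Theorem \ref{thm:CR} holds with equality for every $n$, both sides being $24$, while the bound of \cite{JLS2017} is $0$.

\subsection{Comparison with other results}

The closest predecessors of Theorem \ref{thm:CR} are \cite{JLS2017} and the inequalities based on tangent cones \cite{Janssen2003}, \cite[Theorem 4.8]{Le2020}, \cite{DL2026}. The tangent vectors of Janssen and L\^e are scores of paths. Do and Lozano also admit tangent vectors obtained along sequences. The proof of Lemma \ref{lem:path} uses \eqref{eq:dqm} only along the sequence $t_j$, so such vectors may be added in Theorem \ref{thm:CR}. On analytic models of finite type they lie in every $\hat T^\alpha$ anyway, by the proof of Theorem \ref{thm:structure}(1). In particular the tangent cone gives the bound $0$ for $\kappa_4$ and $\kappa_5$ in (C). Replacing a vanishing score by the first nonvanishing derivative of the likelihood, as in \cite{RCBR2000, HL2014}, produces the direction $\He_3$ of that cone.

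Variance bounds from higher derivatives go back to Bhattacharyya \cite{Bhattacharyya1946}, and versions with finite differences to Fraser and Guttman \cite{FG1952}. Theorem \ref{thm:CR} is a bound of this kind. It selects the combinations of derivatives that act like scores for all sample sizes at once, and it needs only the regularity assumed in \cite{JLS2017}. For one sample size and an exactly prescribed mean, Barankin's variational bound \cite{Barankin1949} is optimal when the likelihood ratios are square integrable, and we do not claim to exceed it. Theorems \ref{thm:CRalpha} and \ref{thm:sharp} give the optimal constant in the term of order $1/n$ when the mean is prescribed up to $O(n^{-\alpha})$. The curvature corrections for regular models in \cite{Krishnan2025, AG2026} are of a different nature, since by (B) this constant is the classical one at regular analytic points. General lower bounds for the trade-off between bias and variance are given in \cite{DS2023}. We are not aware of an earlier result that exhibits the dependence of the optimal constant on $\alpha$.

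Several ideas in the proofs come from other contexts. That good estimators force a functional to be differentiable is a theme of \cite{Vaart1991}. Polynomial approximation is used to control bias in \cite{LNS1999}, and polynomial ideals describe unbiased estimators of zero in \cite{KP1967}. The gluing in Theorem \ref{thm:sharp} combines a preliminary test, as in Hodges' estimator, with the symmetric sample splitting of \cite{Schick1986}. Orders of expectations along analytic arcs are compared with the Kullback-Leibler divergence in \cite{Plummer2026}. Finally, $\ord$ is a real analogue of the asymptotic Samuel function \cite{LT2008}, and twice the jump points in Theorem \ref{thm:structure} are analogues of the Samuel slope of \cite{BBE2021}.

\subsection{Conclusion}

The results of this paper can be summarized in three points.
\begin{enumerate}
\item The Cram\'er-Rao inequality of \cite{JLS2017} holds with the space $\hat T^\infty$, which can be strictly larger than the span of the tangent cone.
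\item Under a bias of order $n^{-\alpha}$ the part of the bound carried by $\hat T^\alpha$ survives. On analytic models of finite type nothing more survives, so the optimal asymptotic variance is $\|\nabla^\alpha\varphi^l\|^2$.
\item On these models the optimal variance is a step function of $\alpha$. It can jump only where $2\alpha$ is a \L ojasiewicz exponent at the singularity, and such jumps occur in the skew-normal family.
\end{enumerate}
For analytic models of infinite type, Example \ref{ex:infinite} shows that finite combinations of Taylor coefficients along arcs can miss part of the variance. We leave the optimal bound in that case open.

\end{document}
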